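# An O(log n)-Approximation and Matching NP-Hardness for the Min-Max Monotonic Multiple Depot Heterogeneous Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ vehicles have their own depots and symmetric metric travel costs, and that the cost between any two targets is nondecreasing in the vehicle index. The sum of the tour costs can then be approximated within a factor of 2. We ask what this monotonicity gives for the cost of the longest tour. We present a deterministic $(2+o(1))\ln n$-approximation algorithm, whose ratio does not depend on the number of targets. We also show that approximation within $\Omega(\log n)$ is NP-hard for every sufficiently large fixed $n$, even with a single depot. More generally, let the objective be the $\ell_p$ norm of the tour costs, and let monotonicity hold only up to a factor $\Delta$. Unless P = NP, the best polynomial-time ratio is $\Theta(\min\{n,\ 1+\log\Delta+(1-1/p)\log n\})$.

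**Keywords and phrases** Approximation Algorithm, Heterogeneous Traveling Salesman Problem, Makespan, Hardness of Approximation

## 1 Introduction

In the Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP), $n$ vehicles share the task of visiting $m$ targets. Each vehicle has its own depot and its own metric. When the sum of the tour costs is minimized, a $\frac{3n}{2}$-approximation is known for arbitrary metrics [20], and a $(1+1/\sqrt2)$-approximation for identical vehicles [21].

Rathinam, Ravi, Bae and Sundar [16], extending a two-vehicle result [2], found a broad class of heterogeneous fleets for which the dependence on $n$ disappears. If the vehicles can be ordered so that every cost between targets is nondecreasing along the order, a primal-dual algorithm has ratio 2. Such *monotonic* costs arise from differences in speed, turning radius or fuel capacity. The algorithm has since been adapted to drone delivery [5].

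A mission ends when its last vehicle returns, so the cost of the longest tour, or *makespan*, is an equally natural objective. Constant ratios are known for identical vehicles at several depots [6]. They are also known for vehicles at one depot whose costs are proportional to one another: Gørtz, Molinaro, Nagarajan and Ravi [10] gave the first constant, and Li [14] recently lowered it to 6. For arbitrary metrics, the makespan is approximable within $O(\log m)$ and is set-cover hard [10].

Thus a constant is attainable for the sum under monotonic costs, and for the single-depot makespan under proportional costs. Is a constant attainable for the makespan under monotonic costs? We have not found this question in the literature. The best ratio we can extract from known methods is $O(\min\{n,\log m\})$, which makes no use of the order. We show that the answer is no, and that the order improves the dependence on the fleet size from $n$ to $\Theta(\log n)$.

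**Problem statement.** Let $T$ be the set of targets. Vehicle $i\in[n]:=\{1,\dots,n\}$ has a depot $d_i$ and nonnegative symmetric costs $c^i$ on $T\cup\{d_i\}$ that obey the triangle inequality. For $\Delta\ge1$, the costs are *$\Delta$-monotonic* if
$$c^i(u,v)\le \Delta\, c^j(u,v)\qquad\text{for all } i<j \text{ and } u,v\in T .$$
The case $\Delta=1$ is that of [16]. A solution gives each vehicle a possibly empty tour from its depot so that every target is visited. Repeated visits can always be shortcut. If $\ell_i$ is the $c^i$-cost of the tour of vehicle $i$, the objective is $\|(\ell_1,\dots,\ell_n)\|_p$, where $p\ge1$ is a fixed rational number or $\infty$. We write $OPT$ for the optimum and put
$$\kappa:=\Delta\, n^{1-1/p}.$$

**Contributions.** We give a deterministic algorithm with ratio $2\ln\kappa+2\ln(1+\ln\kappa)+17$ (Theorem 7). We also prove NP-hardness of approximation within $\Omega(\min\{n,\log\kappa\})$ for every fixed $n,p,\Delta$ for which this minimum exceeds an absolute constant (Theorem 8). This determines the approximability up to an absolute constant factor, assuming P ≠ NP (Corollary 14). In particular:

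| Costs | Objective | Best polynomial-time ratio |
|---|---|---|
| monotonic | makespan | $\Theta(1+\log n)$ |
| monotonic | $\ell_p$ norm | $\Theta(1+(1-1/p)\log n)$ |
| $\Delta$-monotonic | sum | $\Theta(\min\{n,1+\log\Delta\})$ |

So the sum is the only $\ell_p$ objective for which monotonicity yields a ratio independent of $n$. The last row improves exponentially on the ratio $2\Delta$ obtained by making the costs monotonic and applying [16]. There are three main steps.

1. From a fractional solution we give each target a *rank* and a *price*. Any set of targets can later be attached to existing tours for four times its total price, provided that each remaining target lies on the tour of a vehicle whose index is at most that target's rank (Lemma 6). The algorithm of [16] performs the attachment.
2. After about $\ln\kappa$ rounds of sampling, the targets still to be attached have total price $O(OPT)$. It then does not matter which vehicles pay it.
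3. For the lower bound, we build $4L$ tree metrics that encode a covering problem with gap $\Omega(L)$. Consecutive metrics are similar enough that weighted prefix sums, which are monotonic, preserve the gap (Lemma 12). The weights span a range of only $2^{O(L)}$, and this range determines the fleet size.

Sampling from a relaxation and then completing a cheap residual instance is a known scheme, used for example in bin packing [3] and in routing with one metric [4]. The ranks make it work when a target can be attached only to sufficiently cheap vehicles. The lower bound uses a four-query test of Håstad [12], analyzed as in work on hypergraph coloring and vertex cover [11, 13]. It follows Trevisan [19] in sparsifying to obtain a gap logarithmic in the degree. Our deterministic sparsification is in the spirit of the zig-zag product [18].

## 2 LP Relaxation and Fractional Solutions

Let $R$ be a set of targets, and let $w^i$ be nonnegative symmetric costs on $R\cup\{d_i\}$ for $i\in[n]$. Let $\delta_i(S)$ be the set of edges on $R\cup\{d_i\}$ with exactly one end in $S$. The relaxation of [16] is
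$$\min\sum_{i,e}w^i(e)\,x^i_e\quad\text{s.t.}\quad \sum_{e\in\delta_i(S)}x^i_e\ \ge\ 2\sum_{S\subseteq U\subseteq R}\big(z^{i-1}_U-z^i_U\big)\quad(\emptyset\ne S\subseteq R,\ i\in[n]).\tag{1}$$
Here $x,z\ge0$ and $z^0_R=1$. All other $z^0_U$, and all $z^n_U$, are zero.

▶ **Theorem 1** ([16, Theorem 5, Section 4 and footnote 3]). *Suppose that $w^i(u,v)\le w^j(u,v)$ for all $i<j$ and $u,v\in R$. The triangle inequality is not required. In polynomial time one can find trees $F_i\ni d_i$ that partition $R$ and whose total cost $\sum_i w^i(F_i)$ is at most the optimum of (1).*

We take the pruning step of [16] to be repeated until no pendent frozen subgraph remains, which is the property its analysis uses. We need the theorem in the following form.

▶ **Lemma 2.** *Consider a family of trees $Q$, each rooted at a depot $d_{i(Q)}$ and given a weight $\mu_Q\ge0$. If every target of $R$ lies in trees of total weight at least 1, then the forest of Theorem 1 costs at most $2\sum_Q\mu_Q\,w^{i(Q)}(Q)$.*

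**Proof.** We exhibit a feasible solution of (1) with this cost. Let $x^i_e$ be twice the total weight of the trees of vehicle $i$ that use $e$. Let $a_i(v)$ be the total weight of the trees of vehicles $1,\dots,i$ that contain $v$, truncated at 1. Draw $\beta$ uniformly from $(0,1]$ and let $U_i=\{v:a_i(v)<\beta\}$. Then $U_0=R$ and $U_n=\emptyset$. Put $z^i_U=\Pr[U_i=U]$ for nonempty $U$, and $z^i_\emptyset=0$.

For nonempty $S$ we have $\sum_{U\supseteq S}z^i_U=1-\max_{v\in S}a_i(v)$. If $v$ attains this maximum, the right side of the constraint for $(S,i)$ is at most $2(a_i(v)-a_{i-1}(v))$. Every tree of vehicle $i$ that contains $v$ has an edge in $\delta_i(S)$, so the constraint holds. ◀

We next construct a fractional solution for the $\ell_p$ objective.

▶ **Theorem 3** (Garg [8]). *Given a metric, a depot, polynomially bounded nonnegative integer prizes and a quota, one can find in polynomial time a tour from the depot that collects the quota and costs at most twice as much as the cheapest such tour.*

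The result in [8] concerns tours through $k$ vertices. The form above follows by replacing each target by as many co-located copies as its prize, and the depot by more copies than the total prize.

A *plan* consists of one tour for each vehicle and need not visit every target. Its *norm* is the $\ell_p$ norm of its tour costs. Irrational quantities, such as $p$-th powers, are evaluated to finite precision. The slack in the constant of Theorem 7 absorbs the resulting error.

▶ **Lemma 4.** *For $0<\varepsilon\le1/16$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a list of $N$ plans of norm at most $2\,OPT$ with the following property. If $y_{iv}$ is the fraction of the plans in which vehicle $i$ visits $v$, then $\sum_i y_{iv}\ge1-3\varepsilon$ for every $v\in T$.*

**Proof.** We use multiplicative weights [15]. Put $\xi=\varepsilon/n$ and $N=\lceil 2n\ln(m+1)/\varepsilon^2\rceil$. Let $a_v$ count the tours through $v$ in the plans found so far, and set $\psi_v=(1-\xi)^{a_v}$ and $\Psi=\sum_v\psi_v$.

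To find the next plan, give $v$ the prize $\lfloor m\psi_v/(\varepsilon\Psi)\rfloor$. The total prize $Z$ lies between $m/\varepsilon-m$ and $m/\varepsilon$. Apply Theorem 3 to every vehicle and every quota $0,\dots,Z$. By dynamic programming, choose one quota for each vehicle so that the quotas sum to $Z$ and the resulting plan has least norm. The prizes collected in an optimal solution are one such choice, so the norm is at most $2\,OPT$. If $b_v\in\{0,\dots,n\}$ tours of this plan visit $v$, then
$$\sum_v\psi_vb_v\ge \frac{\varepsilon\Psi}{m}Z\ge(1-\varepsilon)\Psi .$$

For integers $0\le b\le n$ we have $(1-\xi)^b\le1-(1-\varepsilon/2)\xi b$. Each plan therefore multiplies $\Psi$ by at most $e^{-(1-3\varepsilon/2)\xi}$. After $N$ plans, $(1-\xi)^{a_v}\le m\,e^{-(1-3\varepsilon/2)\xi N}$. Since $-\ln(1-\xi)\le\xi/(1-\varepsilon)$ and $(\ln m)/\xi\le\varepsilon N/2$, this gives $a_v/N\ge(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon$. ◀

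## 3 Sample-and-Repair Algorithm

**Initialization.** Put $\lambda=1+\ln\kappa$, $t=\lceil\lambda+\ln\lambda\rceil+3$ and $\varepsilon=1/(4t)$. Compute the plans of Lemma 4, and let $B\le2\,OPT$ be their largest norm. We assume $B>0$, since otherwise the union of the plans is a solution of cost zero.

The *rank* $\theta(v)$ of a target $v$ is the largest index $\theta$ with $\sum_{i\ge\theta}y_{iv}\ge\varepsilon$. Thus
$$\sum_{i\le\theta(v)}y_{iv}\ge1-4\varepsilon\qquad\text{and}\qquad\sum_{j\ge\theta(v)}y_{jv}\ge\varepsilon.\tag{2}$$
The first inequality will be used for sampling and the second for repair.

**Main loop.** There are $t$ rounds. In each round, every vehicle independently picks one of the $N$ plans uniformly at random and takes its own tour from that plan. The $t$ tours of a vehicle are concatenated into a closed walk. A target $v$ is *anchored* if it lies on the walk of some vehicle $i\le\theta(v)$. Let $R$ be the set of targets that are not anchored.

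### 3.1 Repair

For targets $u,v$ define $\bar c^{\,j}(u,v)=\max_{i\le j}c^i(u,v)$. These costs are nondecreasing in $j$, and
$$c^i(u,v)\le\bar c^{\,j}(u,v)\le\Delta\,c^j(u,v)\qquad\text{for } i\le j.\tag{3}$$
The repair has three steps.

1. For $u,v\in R$, let $w^j(u,v)=\bar c^{\,j}(u,v)$. Let $w^j(d_j,v)$ be the minimum of $c^j(d_j,v)$ and of $\bar c^{\,j}(u,v)$ over all anchored targets $u$ with $\theta(u)\le j$. Apply Theorem 1 to obtain $F_1,\dots,F_n$.
2. Consider each edge $(d_j,v)$ of $F_j$ together with the subtree below it. If $w^j(d_j,v)=c^j(d_j,v)$, give this branch to vehicle $j$. Otherwise the minimum is attained by an anchored target $u$. In that case, replace the edge by $(u,v)$ and give the branch to a vehicle $i\le\theta(u)$ whose walk passes through $u$.
3. Each vehicle doubles the edges of its branches and splices them into its walk. The walks are then shortcut to tours.

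### 3.2 Feasibility and Cost of the Repair

Take the tour of vehicle $j$ in plan $s$, shortcut all targets of rank greater than $j$, and drop the closing edge. This leaves a path $P_{sj}$ that starts at $d_j$. For a target $v$ on this path, let $\mathrm{pred}_{sj}(v)$ be the preceding vertex. Define
$$\mathrm{price}(v)=\frac{\Delta}{\varepsilon N}\sum_{(s,j):\,v\in P_{sj}}c^j\big(\mathrm{pred}_{sj}(v),v\big).$$
The prices do not depend on the choices made in the main loop. We extend them additively to sets.

▶ **Lemma 5.** $\mathrm{price}(T)\le\kappa B/\varepsilon$.

**Proof.** The path $P_{sj}$ costs no more than the tour it came from. By Hölder's inequality, the tour costs in one plan sum to at most $n^{1-1/p}B$. ◀

▶ **Lemma 6.** *For every outcome of the main loop, the repair produces a feasible solution. The costs that it adds to the walks sum to at most $4\,\mathrm{price}(R)$.*

**Proof.** Every anchored target is on a walk. Every target of $R$ is on a branch, and each branch touches the walk of the vehicle that receives it. Hence the solution is feasible.

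For each pair $(s,j)$, form a tree $Q_{sj}$ on $d_j$ and the targets of $R$ that lie on $P_{sj}$. Join such a target $v$ to $\mathrm{pred}_{sj}(v)$ if that vertex is in $R$, and to $d_j$ otherwise. In the second case the predecessor is either $d_j$ itself or an anchored target of rank at most $j$. By (3), in both cases the edge has $w^j$-cost at most $\Delta\,c^j(\mathrm{pred}_{sj}(v),v)$.

Give each of these trees the weight $1/(\varepsilon N)$. Their weighted cost is at most $\mathrm{price}(R)$. A target $v\in R$ lies in trees of total weight $\sum_{j\ge\theta(v)}y_{jv}/\varepsilon$, which is at least 1 by (2). Lemma 2 now gives $\sum_jw^j(F_j)\le2\,\mathrm{price}(R)$.

A branch of $F_j$ goes to a vehicle $i\le j$, so by (3) its $c^i$-cost is at most its $w^j$-cost. Doubling the edges gives the bound. ◀

## 4 Approximation Guarantee

▶ **Theorem 7.** *Fix a rational $p\ge1$ or $p=\infty$. The MDHTSP with $\Delta$-monotonic metric costs and the $\ell_p$ objective has a deterministic polynomial-time algorithm with ratio $2\ln\kappa+2\ln(1+\ln\kappa)+17$. Here $n$ and $\Delta$ are part of the input.*

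**Proof.** Let $\ell^r$ be the vector of the costs of the tours drawn in round $r$. For $p=\infty$ put $\Phi_r=B$, and for finite $p$ put
$$\Phi_r=B\Big(1-\frac1p+\frac{\|\ell^r\|_p^p}{p\,B^p}\Big).$$
In both cases $\|\ell^r\|_p\le\Phi_r$; for finite $p$ this is the concavity of $x^{1/p}$. Moreover $\mathbb E\,\Phi_r\le B$, because for finite $p$ the expectation of $\|\ell^r\|_p^p$ is the average of the $p$-th powers of the norms of the plans. By Lemma 6, the triangle inequality and $\|\cdot\|_p\le\|\cdot\|_1$, the output has norm at most
$$\Phi:=\sum_{r=1}^t\Phi_r+4\,\mathrm{price}(R).$$

By (2),
$$\Pr[v\in R]=\prod_{i\le\theta(v)}(1-y_{iv})^t\le e^{-t(1-4\varepsilon)}=e^{1-t}.$$
Lemma 5 then yields $\mathbb E[4\,\mathrm{price}(R)]\le16e\,\kappa\,te^{-t}B$. Let $t_0=\lambda+\ln\lambda+3$. We have $t_0\le t$, $t_0\le4\lambda$ and $\kappa e^{-t_0}=e^{-4}/\lambda$. As $xe^{-x}$ decreases for $x\ge1$, the last expectation is at most $64e^{-3}B<3.2B$. Therefore
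$$\mathbb E\,\Phi\le(t+3.2)B\le(2\ln\kappa+2\ln\lambda+16.4)\,OPT.$$

If some of the $nt$ independent choices are fixed, the conditional expectation of $\Phi$ can still be computed in polynomial time. Indeed, $\Phi_r$ is a constant plus a sum of terms that each depend on one choice, and $\Pr[v\in R]$ is a product over the choices. Fixing the choices one at a time, without increasing this expectation, makes the algorithm deterministic. ◀

**Remark.** The ratio $5n$ is attainable for arbitrary metrics by threshold rounding, as in [20]. Apply Lemma 4 with $\varepsilon=1/16$, and assign each $v$ to a vehicle $i$ with $y_{iv}\ge13/(16n)$. The average of the $N$ tours of vehicle $i$, scaled by $16n/13$, has value at least 2 on every cut that separates $d_i$ from an assigned target. The Steiner tree algorithm of [9] finds a tree on these vertices that costs no more than any such vector. Doubling the trees gives norm at most $2\cdot\frac{16n}{13}\cdot2\,OPT\le5n\,OPT$.

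## 5 Hardness of Approximation

▶ **Theorem 8.** *There is an absolute constant $\alpha>0$ such that the following holds for all fixed $n$, $p$ and $\Delta$ with $\alpha\min\{n,\ln\kappa\}>1$. It is NP-hard to approximate the MDHTSP with $n$ vehicles, $\Delta$-monotonic metric costs and the $\ell_p$ objective within $\alpha\min\{n,\ln\kappa\}$. This remains true when all vehicles share one depot and $\Delta$-monotonicity also holds on the edges at the depot.*

We first prove a gap for a sparse covering problem (Proposition 10), and then express that problem by ordered metrics. The notation in this section is independent of Sections 2–4.

### 5.1 A Sparse Covering Problem

A *label cover* instance is a bipartite graph with sides $\mathcal A$ and $\mathcal B$, together with a map $\pi_{ab}:\Sigma\to\Sigma'$ on each edge. Labels $\lambda_a\in\Sigma$ and $\lambda_b\in\Sigma'$ satisfy the edge $ab$ if $\pi_{ab}(\lambda_a)=\lambda_b$.

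▶ **Theorem 9** ([1, 17]; see [7] for regularity). *For every $\zeta>0$, it is NP-hard to distinguish label cover instances in which all edges can be satisfied from those in which at most a fraction $\zeta$ can be satisfied. The graph can be taken biregular, with degrees and alphabets that depend only on $\zeta$.*

Let $L\ge2$ be even and let $G$ be a set of variables. A *literal* is a pair $(g,S)$ with $g\in G$, $S\subseteq[L]$ and $|S|=L/2$. A *clause* is an ordered 4-tuple of literals. A multiset of clauses is *$D$-regular* if every variable occurs exactly $D$ times in each of the four positions. Lists $\Lambda(g)\subseteq[L]$ *hit* the literal $(g,S)$ if $\Lambda(g)\cap S\neq\emptyset$. They hit a clause if they hit one of its literals.

▶ **Proposition 10.** *For every fixed even $L\ge2$ and $D=2^{33L+67}$, it is NP-hard to distinguish the following two cases for a $D$-regular multiset of clauses.*

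- *YES: there are lists that hit all clauses, with each value of $[L]$ on at most $2|G|/L$ lists.*
- *NO: any lists that hit all clauses satisfy $\sum_g|\Lambda(g)|>L|G|/4$.*

We use the parameters
$$\delta=2^{-L-1},\quad \gamma=\frac{\delta^4}{16},\quad K=\frac{2^L}{\gamma^2},\quad r=\frac{2}{\gamma^2},\quad \eta=\frac1{2LD},\quad\zeta=2\eta^2\delta^4 .$$
Note that $D=Kr^3$. Start with an instance from Theorem 9.

**Dense clauses.** Let $G_0$ consist of all pairs $(a,\phi)$ with $a\in\mathcal A$ and $\phi:\Sigma\to[L]$. The *image* of the literal $((a,\phi),S)$ is $(a,X)$, where $X\in\mathbb F_2^\Sigma$ is the indicator vector of $\phi^{-1}(S)$. Since $|S|=L/2$, every pair $(a,X)$ is the image of the same number of literals.

A random clause is drawn as follows. Choose $b\in\mathcal B$ uniformly, and choose two independent uniform neighbors $a,a'$ of $b$. Choose uniform vectors $Z\in\mathbb F_2^{\Sigma'}$ and $X,X'\in\mathbb F_2^\Sigma$. Choose noise vectors $\nu,\nu'\in\mathbb F_2^\Sigma$ whose coordinates are independently 1 with probability $\eta$. Then choose, independently and uniformly, four literals with the images
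$$(a,X),\quad(a,\ X+Z\circ\pi_{ab}+\nu),\quad(a',X'),\quad(a',\ X'+Z\circ\pi_{a'b}+\nu'+\mathbf 1).$$
Each of the four literals is uniformly distributed over all literals. Listing the clauses with multiplicities proportional to their probabilities therefore gives a $D_0$-regular multiset, where $D_0$ depends only on $L$.

▶ **Lemma 11.** *(a) If all edges can be satisfied, there are singleton lists on $G_0$ that use all $L$ values equally often and hit all but a fraction $2\eta$ of the dense clauses.*

*(b) Suppose that at most a fraction $\zeta$ of the edges can be satisfied. Let $f$ map literals to $[0,1]$ with mean at least $\delta$. Then the product of $f$ over the four literals of a random dense clause has expectation at least $\delta^4/2$.*

**Proof.** (a) Give $(a,\phi)$ the list $\{\phi(\lambda_a)\}$. All values are used equally often. A literal with image $(a,X)$ is hit exactly when $X(\lambda_a)=1$. In a random clause, these four bits sum to $1+\nu(\lambda_a)+\nu'(\lambda_{a'})$ in $\mathbb F_2$. This equals 1 with probability at least $1-2\eta$.

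(b) Let $f_a(X)$ be the mean of $f$ over the literals with image $(a,X)$, and let $\hat f_a(I)$, $I\subseteq\Sigma$, be its Fourier coefficients. Let $\pi^\oplus(I)$ be the set of elements of $\Sigma'$ with an odd number of $\pi$-preimages in $I$. For fixed $Y$,
$$\mathbb E_{X,\nu}\big[f_a(X)f_a(X+Y+\nu)\big]=\sum_I(1-2\eta)^{|I|}\hat f_a(I)^2(-1)^{\sum_{x\in I}Y(x)} .$$
Applying this to both pairs of literals and averaging over $Z$, we find that the expectation in question is
$$\mathbb E_{b,a,a'}\sum_{I,J:\ \pi_{ab}^\oplus(I)=\pi_{a'b}^\oplus(J)}(-1)^{|J|}(1-2\eta)^{|I|+|J|}\hat f_a(I)^2\hat f_{a'}(J)^2 .\tag{4}$$
The term $I=J=\emptyset$ contributes $\mathbb E_b\big[(\mathbb E_{a\mid b}\hat f_a(\emptyset)^2)^2\big]\ge\delta^4$, by Jensen's inequality and biregularity. A term can be negative only if $|J|$ is odd. In that case $\pi^\oplus_{a'b}(J)\ne\emptyset$, so some element of $I$ and some element of $J$ project to the same label.

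Consider the following random labeling. A vertex $a$ draws $I$ with probability $\hat f_a(I)^2$ and takes a uniform element of $I$. These probabilities sum to at most 1 by Parseval's identity. If no nonempty set is drawn, the label is arbitrary. A vertex $b$ picks a uniform neighbor $a'$, makes a fresh draw for $a'$, and takes the projection of the result.

The expected fraction of satisfied edges is at least
$$\mathbb E_{b,a,a'}\sum\frac{\hat f_a(I)^2\hat f_{a'}(J)^2}{|I|\,|J|},$$
where the sum is over the pairs in (4) with $|J|$ odd. This quantity is therefore at most $\zeta$. Since $(1-2\eta)^k\le1/(2\eta k)$ for $k\ge1$, the negative terms of (4) have total absolute value at most $\zeta/(4\eta^2)=\delta^4/2$. ◀

**Sparse clauses.** The degree $D_0$ is far larger than $2^{O(L)}$, so we reduce it. Let $G=G_0\times[D_0]^K$, and call $(g,u)$ a *copy* of $g$. For each $g\in G_0$ and each position $j$, number the dense clauses that have $g$ in position $j$ by $1,\dots,D_0$.

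Suppose that a dense clause $e$ has the literal $(g,S)$ in position $j$ and has number $x$ there. Its *ports* in position $j$ are the pairs $(k,u)\in[K]\times[D_0]^K$ with $u_k=x$. The port $(k,u)$ carries the literal $((g,u),S)$. There are $P=KD_0^{K-1}$ ports in each position.

Fix an $r$-regular bipartite multigraph $H$ with $P$ vertices on each side, in which any two sets of size at least $\gamma P$ on opposite sides are joined by an edge. A union of $r$ random perfect matchings fails to have this property with probability at most $4^Pe^{-r\gamma^2P}<1$. So $H$ exists, and it can be found by exhaustive search because $P$ is a constant.

For each dense clause and each $j=1,2,3$, place a copy of $H$ between its ports in positions $j$ and $j+1$. Each of the $Pr^3$ paths through positions $1,2,3,4$ defines a sparse clause, made of the literals that its ports carry. A variable of $G$ has $K$ ports in each position, and each port lies on $r^3$ paths. Hence the sparse clauses are $D$-regular.

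**Proof of Proposition 10.** Suppose that all edges can be satisfied. Give every copy the list of its original from Lemma 11(a). At most $2\eta D|G|=|G|/L$ sparse clauses are missed. Hit each of them by adding one value to one list. Each value is then on at most $2|G|/L$ lists.

Now suppose that at most a fraction $\zeta$ of the edges can be satisfied, and that $\sum_{g\in G}|\Lambda(g)|\le L|G|/4$. We must find a missed clause. At least half of the variables of $G$ have lists of size at most $L/2$, and each of these has a missed literal. For $g\in G_0$, let $f(g,S)$ be the fraction of the vectors $u$ for which $((g,u),S)$ is missed. The mean of $f$ is at least $\frac12\cdot2^{-L}=\delta$.

For a dense clause $e$, let $f_j(e)$ be the value of $f$ on its $j$-th literal. Let $\mu_j(e)$ be the fraction of its ports in position $j$ that carry a missed literal. We claim that
$$\mathbb E_e\big(\mu_j(e)-f_j(e)\big)^2\le2^L/K=\gamma^2.\tag{5}$$
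Fix $(g,S)$, and let $h(u)$ indicate that $((g,u),S)$ is missed. Put $h_k(x)=\mathbb E[h\mid u_k=x]-\mathbb E h$. The functions $u\mapsto h_k(u_k)$ are projections of $h$ onto mutually orthogonal subspaces, so $\sum_k\mathbb E_x h_k(x)^2\le1$. By convexity, the function $\frac1K\sum_kh_k(x)$ has mean square at most $1/K$ over $x\in[D_0]$. Its value at $x$ equals $\mu_j(e)-f_j(e)$ whenever $e$ has $(g,S)$ in position $j$ and has number $x$ there. Summing over the at most $2^L$ sets $S$ and averaging over $g$ proves (5).

All the quantities $\mu_j(e)$ and $f_j(e)$ lie in $[0,1]$, so (5) and Lemma 11(b) give
$$\mathbb E_e\prod_{j=1}^4\mu_j(e)\ge\frac{\delta^4}2-4\gamma=4\gamma .$$
Hence some dense clause has $\mu_j(e)\ge4\gamma$ for all $j$.

Call a port of this clause *reachable* if it ends a path from position 1 on which all literals are missed. At least $\gamma P$ ports in position 1 are reachable. If at least $\gamma P$ ports in position $j$ are reachable, then fewer than $\gamma P$ ports in position $j+1$ have no reachable neighbor in position $j$. So at least $3\gamma P$ ports in position $j+1$ are reachable. A reachable port in position 4 gives a missed sparse clause. ◀

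### 5.2 Ordered Metrics

Take an instance from Proposition 10. The targets are its clauses, and there is one depot $o$. There are $4L$ *types* $(j,i)\in[4]\times[L]$, and we identify $(j,i)$ with the index $k=(j-1)L+i$.

For a set $S$ occurring in a literal, let $s_i(S)$ be the least $s\ge0$ with $i+s\in S$, where addition is cyclic on $[L]$. Consider a spider with center $o$ and one leg of length $L$ for each variable. For the type $k=(j,i)$, place each target whose $j$-th literal is $(g,S)$ on the leg of $g$, at distance $1+s_i(S)\le L$ from $o$. Let $\sigma_k$ be the resulting distance on $T\cup\{o\}$.

Set $W_1=1$. Let $W_{k+1}=4LD\,W_k$ if $L$ divides $k$, and $W_{k+1}=8W_k$ otherwise. Only three steps use the large factor, so $W:=W_{4L}$ satisfies $4W\le e^{CL}$ for an absolute constant $C$. Define
$$\rho_k=\frac1{W_k}\sum_{k'\le k}W_{k'}\,\sigma_{k'} .$$
Each $\rho_k$ obeys the triangle inequality, $\rho_k\ge\sigma_k$, and $W_k\rho_k$ is nondecreasing in $k$.

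For $k=(j,i)$ and $g\in G$, the *bundle* $T(k,g)$ consists of the targets whose $j$-th literal is $(g,S)$ for some $S\ni i$. A bundle occupies a single point under $\sigma_k$. The next lemma shows that adding the earlier metrics keeps it cheap to visit.

▶ **Lemma 12.** *Every bundle $T(k,g)$ has a tour from $o$ of $\rho_k$-cost at most 5.*

**Proof.** Let $k=(j,i)$. Visit the targets in the lexicographic order of the bit strings that record whether $i-1,\,i-2,\,\dots,\,1$ belong to $S$.

Fix $0\le h<i$. Because $i\in S$, the location of a target under the type $(j,i-h)$ is determined by its first $h$ bits and lies within distance $h+1$ of $o$. The tour thus consists of at most $2^h$ runs, each staying at one location. Its $\sigma_{k-h}$-cost is at most $2(h+1)2^h\le2\cdot4^h$. Since $W_{k-h}/W_k=8^{-h}$, these types contribute at most $\sum_{h\ge0}2\cdot2^{-h}=4$.

The bundle has at most $D$ targets, so the tour costs at most $2LD$ under every $\sigma_{k'}$. If $j>1$, the weights of the types $k'\le(j-1)L$ sum to at most $2W_{(j-1)L}\le W_k/(2LD)$. These types contribute at most 1. ◀

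▶ **Lemma 13.** *In the NO case, consider any tours from $o$ that together visit all targets. Assign a type to each tour, and measure the tours of type $k$ in $\rho_k$. Then their total cost exceeds $L|G|/2$.*

**Proof.** For $k=(j,i)$, consider the targets that are visited by tours of type $k$ and that $\sigma_k$ places on the leg of $g$. Let $x_{kg}$ be their largest $\sigma_k$-distance from $o$, or 0 if there are none. Since $\rho_k\ge\sigma_k$, the tours of type $k$ cost at least $2\sum_gx_{kg}$.

For every $k=(j,i)$, add the $x_{kg}$ cyclically consecutive values starting at $i$ to the list $\Lambda(g)$. If type $k$ visits a target whose $j$-th literal is $(g,S)$, then $1+s_i(S)\le x_{kg}$, and so $i+s_i(S)\in\Lambda(g)\cap S$. The lists therefore hit every clause. It follows that $\sum_{k,g}x_{kg}\ge\sum_g|\Lambda(g)|>L|G|/4$. ◀

### 5.3 The Fleet

**Proof of Theorem 8.** Let $L$ be the largest even integer that is at most $\min\{n/4,\ (\ln\kappa)/(2C)\}$. For a sufficiently small absolute constant $\alpha$, the hypothesis of the theorem implies $L\ge2$ and $L/320\ge\alpha\min\{n,\ln\kappa\}$.

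We create $n_k$ vehicles of type $k$, each with costs $\omega_k\rho_k$, and order the vehicles by type. Since $\max\{\Delta,n^{1-1/p}\}\ge\sqrt\kappa\ge4W$, one of the following choices is available.

- If $\Delta\ge4W$, let $n_k=\omega_k=1$. For $k<k'$ we have $\rho_k\le(W_{k'}/W_k)\rho_{k'}\le\Delta\rho_{k'}$. This uses $4L\le n$ vehicles.
- Otherwise $n^{1-1/p}\ge4W$. Let $q=1/(1-1/p)\ge1$, $\omega_k=W_k$ and $n_k=\lceil W_k^q\rceil$. The costs are monotonic. This uses at most $2\sum_kW_k^q\le4W^q\le n$ vehicles.

In both cases
$$\omega_k\le n_k^{1-1/p}\le2\omega_k.\tag{6}$$

Put $M=2|G|/L$. Taking disjoint copies of the clause system preserves both cases of Proposition 10, so we may assume $M\ge n$. To reach exactly $n$ vehicles, append dummy vehicles for which every edge has the same cost, larger than $L^2M$ and than all other edge costs. This preserves $\Delta$-monotonicity.

*YES case.* Give the type $k=(j,i)$ all bundles $T(k,g)$ with $i\in\Lambda(g)$. Each type receives at most $M$ bundles, and together the bundles contain every target. Spread the bundles of type $k$ evenly, so that each of its vehicles receives at most $\lceil M/n_k\rceil\le2M/n_k$ of them. By Lemma 12, such a vehicle has a tour of cost at most $10M\omega_k/n_k$. By (6), the costs of the vehicles of type $k$ have norm at most $10M$. Hence
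$$OPT\le10M(4L)^{1/p}.$$

*NO case.* Let $\ell$ be the cost vector of a solution that uses no dummy vehicle, and let $\ell^{(k)}$ be its restriction to type $k$. Lemma 13, Hölder's inequality and (6) give
$$\frac{ML^2}{4}=\frac{L|G|}2<\sum_k\frac{\|\ell^{(k)}\|_1}{\omega_k}\le2\sum_k\|\ell^{(k)}\|_p\le2(4L)^{1-1/p}\|\ell\|_p .$$
A solution that uses a dummy vehicle has norm greater than $L^2M$. In either case,
$$OPT>\frac L{32}\,M(4L)^{1/p}.$$

The two bounds differ by the factor $L/320$. For fixed $n$, $p$ and $\Delta$, the reduction is deterministic and takes polynomial time. ◀

The construction places some distinct targets at distance zero. Adding the same sufficiently small positive amount to every edge cost removes these coincidences and preserves the triangle inequality, $\Delta$-monotonicity and the gap.

Theorems 7 and 8, together with the remark in Section 4, give the classification.

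▶ **Corollary 14.** *Unless P = NP, the best ratio attainable in polynomial time for the MDHTSP with $n$ vehicles, $\Delta$-monotonic metric costs and the $\ell_p$ objective is*
$$\Theta\big(\min\{n,\ 1+\log\Delta+(1-1/p)\log n\}\big),$$
*where the implied constants do not depend on $n$, $p$ or $\Delta$.*

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.
2. J. Bae and S. Rathinam. A primal-dual approximation algorithm for a two depot heterogeneous traveling salesman problem. *Optimization Letters*, 10, 2016.
3. N. Bansal, A. Caprara, and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM J. Comput.*, 39(4), 2009.
4. M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. In *SODA*, 2025.
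5. T. Erlebach, K. Luo, and W. Zhang. Minimizing total travel time for collaborative package delivery with heterogeneous drones. arXiv:2602.19535, 2026.
6. G. Even, N. Garg, J. Könemann, R. Ravi, and A. Sinha. Min-max tree covers of graphs. *Oper. Res. Lett.*, 32(4), 2004.
7. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
8. N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *STOC*, 2005.
9. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2), 1995.
10. I. L. Gørtz, M. Molinaro, V. Nagarajan, and R. Ravi. Capacitated vehicle routing with nonuniform speeds. *Math. Oper. Res.*, 41(1), 2016. arXiv:1012.1850.
11. V. Guruswami, J. Håstad, and M. Sudan. Hardness of approximate hypergraph coloring. *SIAM J. Comput.*, 31(6), 2002.
12. J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.
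13. J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within 2−ε. In *STOC*, 2002.
14. H. Li. Improved approximations for vehicle routing with nonuniform speeds. arXiv:2610.12195, 2026.
15. S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20(2), 1995.
16. S. Rathinam, R. Ravi, J. Bae, and K. Sundar. Primal-dual 2-approximation algorithm for the monotonic multiple depot heterogeneous traveling salesman problem. In *SWAT*, LIPIcs 162, Article 33, 2020.
17. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
18. O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. of Math.*, 155(1), 2002.
19. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.
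20. S. Yadlapalli, S. Rathinam, and S. Darbha. 3-approximation algorithm for a two depot, heterogeneous traveling salesman problem. *Optimization Letters*, 6, 2012.
21. J. Zhao, Y. Liu, and M. Xiao. A $(1+1/\sqrt2)$-approximation for the multiple-depot traveling salesman problem. arXiv:2609.19537, 2026.
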